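# Time inconsistency in multi-period inventory models with moment constraints: an exact criterion and exponential regret

Claude

*Autonomous unpublished manuscript*

We study the nested distributionally robust inventory model over an arbitrary horizon $T$, when each demand lies in a bounded interval and has finitely many prescribed, nondegenerate moments. We prove that all optimal policies are time consistent if and only if, in every period before the last, the cost-to-go is affine in the demand (constant if only the support is known) at all levels that time consistent policies can reach. Given certain one-period quantities, this can be decided in $O(T^2)$ operations for a fixed number of moments. We also show that the largest regret of an optimal policy at least doubles in every period whose mean demand is prescribed. In the stationary model with no ordering costs and low initial inventory, this regret is linear in $T$ when only the support is known. When moments are known, it is either zero or exponential in $T$, and we find its exact order.

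*Key words:* inventory model, time consistency, distributional robustness, moment constraints, canonical representations, regret

---

## 1. Introduction

Our subject is the distributionally robust inventory problem

$$
\begin{array}{ll}\min\limits_{x_t\ge y_t}&\mathcal R\Big[\sum_{t=1}^T c_t(x_t-y_t)+b_t[D_t-x_t]_++h_t[x_t-D_t]_+\Big]\\ \text{s.t.}&y_{t+1}=x_t-D_t,\quad t=1,\dots,T-1.\end{array}\tag{1}
$$

Here $D_t$ is the demand, $y_t$ and $x_t$ are the inventory levels before and after ordering, and $y_1$ is given. We take $T\ge2$, $b_t>c_t\ge0$ and $h_t>0$. The functional $\mathcal R$ is the nested composition of one-period worst-case expectations. As in Scarf (1958), the worst case is taken over distributions with given moments.

Problem (1) has an optimal base-stock policy (e.g., Ahmed, Cakmak and Shapiro 2007). That policy is *time consistent*: it is still optimal after any demand history. Other optimal policies need not be, because the worst-case expectation need not be strictly monotone. See Shapiro (2017) and Pichler, Liu and Shapiro (2022) for the general theory, and Shapiro and Li (2026) for a recent discussion. In robust optimization the phenomenon appears in Bertsimas, Iancu and Parrilo (2010) and Delage and Iancu (2015). Ways of choosing among worst-case optimal solutions were proposed by Iancu and Trichakis (2014) and Abate et al. (2025).

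The closest earlier result is Theorem 1 of Shapiro and Xin (2020), which treats $T=2$. Starting from an optimal first order, it characterizes the existence of time inconsistent optimal policies by the presence of an inactive constraint in a dual semi-infinite program. It requires the solution of the inventory problem, and it does not say how large the inconsistency can be. We are not aware of a later extension of that theorem.

We strengthen it in three ways, under the same bounded-support and nondegeneracy assumptions.

1. We give a necessary and sufficient condition for every horizon (Theorem 1). If the last period is also described by moments, the condition involves only affine functions, however many moments are prescribed. This follows from a rigidity property of the moment problem (Theorem 2).
2. In that setting we decide the condition from one-period data, without computing the multi-period cost-to-go functions (Theorem 3). This matters because exact solution of the inventory problem is intractable even in the risk neutral case (Halman et al. 2009).
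3. We bound the largest regret of an optimal policy from both sides (Theorem 4). For the stationary model with no ordering costs and low initial inventory we determine its exact order (Theorem 5).

Xin and Goldberg (2013) study a different model, in which nature chooses a product distribution once and for all. There a time consistent optimal policy may fail to exist. We consider only the nested model, and we do not treat spectral risk measures.

Section 2 sets up the model. Section 3 states the results, and Section 4 concludes. All proofs are in Section 5.

## 2. Distributionally robust inventory model

Let $I=[\alpha,\beta]$ with $0\le\alpha<\beta<\infty$. Let $\mathfrak C_{n+1}$ be the cone of moment vectors $(\mu_0,\dots,\mu_n)$ of nonnegative measures on $I$. A *moment set of order* $n\ge0$ consists of all probability measures on $I$ satisfying $\mathbb E[D^j]=\mu_j$, $j=0,\dots,n$, where $\mu_0=1$ and $\vec\mu=(\mu_0,\dots,\mu_n)$ is an **interior** point of $\mathfrak C_{n+1}$. Order zero is the robust setting. The following assumption is in force throughout.

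**Assumption 1.** *For $t<T$, the set $\mathfrak M_t$ is a moment set of order $n_t$ on $I_t=[\alpha_t,\beta_t]$. The set $\mathfrak M_T$ is any nonempty set of probability measures on a bounded interval $I_T=[\alpha_T,\beta_T]\subset\mathbb R_+$.*

Put¹ $\rho_t[Z]:=\sup_{P\in\mathfrak M_t}\mathbb E_P[Z]$. We will use the maximal masses

$$
\kappa_t(d):=\sup_{P\in\mathfrak M_t}P(\{d\}),\qquad p_t:=\kappa_t(\alpha_t),\qquad q_t:=\kappa_t(\beta_t),\qquad k_t:=\inf_{d\in I_t}\kappa_t(d).
$$

Section 5.2 gives formulas for them when $n_t\le2$.

Let $\psi_t(y):=h_t[y]_++b_t[-y]_+$, $V_{T+1}:=0$ and $c_{T+1}:=0$. The dynamic programming equations are

$$
F_t:=\psi_t+V_{t+1},\qquad G_t(x):=c_tx+\rho_t[F_t(x-D_t)],\qquad V_t(y):=\min_{x\ge y}G_t(x)-c_ty.\tag{2}
$$

Backward induction gives the following standard facts. These functions are convex and $V_t\ge0$. The function $G_t$ has slope $c_t-b_t-c_{t+1}<0$ on $(-\infty,\alpha_t]$ and tends to $+\infty$ at $+\infty$. Its minimizers therefore form an interval $[\underline s_t,\bar s_t]$ with $\underline s_t\ge\alpha_t$. In terms of right derivatives,

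$$
V_t'=[G_t']_+-c_t,\qquad -b_t-c_{t+1}\le F_t'\le h_t+\dots+h_T.\tag{3}
$$

The minimum in (2) is attained on $S_t(y):=[\max\{y,\underline s_t\},\max\{y,\bar s_t\}]$.

### 2.1. Time consistency and regret

A policy assigns a level $x_t\ge y_t$ to each history $d_{[t-1]}=(d_1,\dots,d_{t-1})\in I_1\times\dots\times I_{t-1}$. Its remaining cost is defined by $J_{T+1}=0$ and

$$
J_t(d_{[t-1]})=c_t(x_t-y_t)+\rho_t\big[\psi_t(x_t-D_t)+J_{t+1}(d_{[t-1]},D_t)\big].
$$

The objective of (1) is $J_1$. We call $R_t:=J_t-V_t(y_t)$ the *regret* at the given history. With $g_t:=G_t(x_t)-\min_{x\ge y_t}G_t(x)$, equations (2) give

$$
R_t=g_t+\rho_t\big[F_t(x_t-D_t)+R_{t+1}\big]-\rho_t\big[F_t(x_t-D_t)\big].\tag{4}
$$

Hence $R_t\ge g_t\ge0$, and a policy is optimal iff $R_1=0$.

**Definition 1.** A policy is *time consistent* if $R_t=0$ for every $t$ and every history.

This is the definition of Shapiro and Xin (2020). By (4), it means that $x_t\in S_t(y_t)$ at every history. So the levels that time consistent policies can reach, before and after ordering, form the compact intervals

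$$
Y_1:=\{y_1\},\qquad X_t:=\bigcup_{y\in Y_t}S_t(y),\qquad Y_{t+1}:=X_t-I_t .
$$

We will use two observations.

**(O1)** From any history there is a continuation with any prescribed regret $\delta\ge0$. Indeed, choose $x_t$ with $g_t=\delta$ and follow an optimal base-stock policy afterwards.

**(O2)** If the continuation of an optimal policy at one history is replaced by a continuation with no larger regret, the policy stays optimal. This follows from (4) and monotonicity.

## 3. Existence and size of time inconsistency

### 3.1. Moment constraints over an arbitrary horizon

Our first main result is the following.

**Theorem 1.** *The following statements are equivalent.*

(i) *Every optimal policy is time consistent.*

(ii) *For each $t<T$, the function $F_t$ coincides on $Y_{t+1}$ with a polynomial of degree at most $n_t$.*

*If $\mathfrak M_T$ is also a moment set, of any order, they are equivalent to:*

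(iii) *For each $t<T$, the function $F_t$ is affine on $Y_{t+1}$, and is constant there if $n_t=0$.*

*When* (i) *fails, there is a continuum of time inconsistent optimal policies.*

The equivalence of (i) and (ii) carries the duality argument of Shapiro and Xin (2020) to $T$ periods. For $T=2$ and a unique optimal first order, it is their Theorem 1.

If the first order is not unique, their condition has to be checked for every optimal first order. For example, let $T=2$, $c_t=0$, $b_t=h_t=1$, $y_1=0$, and prescribe only the mean $1/2$ on $[0,1]$. Then $X_1=[0,1]$. At $x_1=0$ the cost-to-go is affine in the demand and all dual constraints are active. Yet (ii) fails, since $F_1$ has a kink inside $Y_2=[-1,1]$.

Condition (ii) suggests that prescribing more moments creates new ways to be time consistent, through polynomials of higher degree. Condition (iii) says that such polynomials never occur. The reason is the following property of the worst-case expected shortage.

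**Theorem 2.** *Let $\mathfrak M$ be a moment set of order $n\ge1$, and let $W(x):=\sup_{P\in\mathfrak M}\mathbb E_P[D-x]_+$. If $W$ coincides with a polynomial on a nondegenerate interval, then it is affine there. Moreover, there are at most $n+2$ maximal nondegenerate intervals on which $W$ is affine.*

The function $W$ has been computed for $n\le4$ (Jansen, Haezendonck and Goovaerts 1986; Hürlimann 2008). Our proof needs no formula for it. We continue the family of worst-case distributions analytically, beyond the range where they are feasible, and show that the continuation is incompatible with a nonlinear polynomial.

The assumption on $\mathfrak M_T$ in (iii) cannot be dropped. Take $T=2$, $c_t=0$, $b_t=h_t=1$, $I_1=[0,1]$, $n_1=2$, $y_1=3$, and let $D_2$ be uniform on $[0,4]$. Then $F_1$ is a nonaffine quadratic on $Y_2=[2,3]$, so (ii) holds and (iii) fails.

### 3.2. A finite test

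Condition (iii) still refers to the cost-to-go functions. However, only a few of their affine pieces matter, and these obey a scalar recursion.

A *piece* of a convex function is a closed interval $[l,r]$, possibly a point or a half-line, together with slopes $\lambda^-\le\lambda\le\lambda^+$. The function is affine on $[l,r]$ with slope $\lambda$, its left derivative at $l$ is $\lambda^-$, and its right derivative at $r$ is $\lambda^+$. At an infinite end we use $\lambda$.

Ties require one convention. If the function is not affine on any right neighborhood of $r$, we add a positive infinitesimal $\iota$ to $\lambda^+$. In the same situation on the left of $l$, we subtract $\iota$ from $\lambda^-$. Positive multiples of $\iota$ are identified with $\iota$. Then, at finite ends, $\lambda^+>0$ iff the function is strictly increasing on $[r,\infty)$, and $\lambda^-<0$ iff it is strictly decreasing on $(-\infty,l]$.

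Start with the list of maximal nondegenerate pieces of the one-period function $V_T$. For $t=T-1,\dots,1$, apply the following steps.

1. Delete one-point pieces. Split at $0$ the piece, if any, that has $0$ in its interior, giving the two new ends the slope $\lambda$. Add the corresponding slopes of $\psi_t$ to all slopes.
2. Delete pieces with $r-l<\beta_t-\alpha_t$ and, if $n_t=0$, those with $\lambda\ne0$. Replace each remaining piece by $[l+\beta_t,\,r+\alpha_t]$ with slopes
$$
c_t+(1-q_t)\lambda+q_t\lambda^-,\qquad c_t+\lambda,\qquad c_t+(1-p_t)\lambda+p_t\lambda^+ .
$$
3. Delete pieces with $\lambda^+\le0$. Treat a remaining piece with $\lambda^-<0$ as follows.
   - If $\lambda\le0$ or $l=r$, replace it by $(-\infty,r]$ with slopes $(0,0,\lambda^+)$.
   - Otherwise replace it by $(-\infty,l]$ with slopes $(0,0,\lambda)$ and $[l,r]$ with slopes $(0,\lambda,\lambda^+)$.

   Finally, subtract $c_t$ from all slopes in the list.

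**Theorem 3.** *Suppose that $\mathfrak M_T$ is a moment set of order $n_T$. Every optimal policy is time consistent iff $y_1$ lies in an interval of the final list. The list has at most $n_T+2T$ members. Given the initial list and the numbers $p_t,q_t$, it is computed with $O(T(T+n_T))$ arithmetic operations and comparisons.*

Thus, in a period $t<T$ with $n_t\ge1$, the moments affect the answer only through the two numbers $p_t$ and $q_t$.

When there is no incentive to buy early, the test has a closed form. For $t<T$ define the critical ratio

$$
\eta_t:=\frac{b_t+c_{t+1}-c_t}{b_t+h_t}.
$$

Put $s_t^*:=\alpha_t$ if $\eta_t<p_t$ and $s_t^*:=\beta_t$ otherwise. Let $s_T^*:=\bar s_T$.

**Corollary 1.** *Let $\mathfrak M_T$ be arbitrary and $y_1\le\alpha_1$. Suppose that $n_t\ge1$, $c_t+h_t>c_{t+1}$ and $\alpha_{t+1}>0$ for all $t<T$. Then every optimal policy is time consistent iff each $t<T$ satisfies*

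$$
\eta_t<p_t\qquad\text{or}\qquad\big(\eta_t>1-q_t\ \text{ and }\ \beta_t-\alpha_t\le s^*_{t+1}\big).
$$

### 3.3. The regret of optimal policies

Let $\Gamma_t$ be the supremum of $R_t$ over all optimal policies and all histories. Thus $\Gamma_1=0$.

**Theorem 4.** *For $t<T$, put $K_t:=(\beta_t-\alpha_t)\max\{b_t+c_{t+1},\,h_t+\dots+h_T\}$. Then*

$$
\frac{\Gamma_t}{k_t}\le\Gamma_{t+1}\le\frac{\Gamma_t+K_t}{k_t},
$$

*where $k_t>0$, and $k_t\le1/2$ if $n_t\ge1$. If the condition in Theorem 1(ii) fails in period $t$, then $\Gamma_{t+1}>0$.*

The lower bound has a simple explanation. Suppose a policy can waste an amount $\delta$ in period $t$ without losing optimality. It can instead wait one period and waste $\delta/\kappa_t(d)$ if the demand equals $d$, because no admissible distribution puts more than $\kappa_t(d)$ on that point.

Our second main result shows that this mechanism gives the exact order of growth in the stationary model.

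**Theorem 5.** *Suppose that $c_t=0$, $b_t=b$, $h_t=h$ and $\mathfrak M_t=\mathfrak M$ for all $t$, where $\mathfrak M$ is a moment set of order $n$ on $[\alpha,\beta]$ with maximal masses $p,q,k$. Let $y_1\le\alpha$ and $\eta:=b/(b+h)$.*

(a) *If $n=0$, then $\Gamma_t=(t-1)\,bh(\beta-\alpha)/(b+h)$.*

(b) *If $n\ge1$ and $\eta\notin[p,1-q]$, then every optimal policy is time consistent.*

(c) *If $n\ge1$ and $\eta\in[p,1-q]$, then*

$$
C_1k^{-t}\le\Gamma_t\le C_2k^{-t},\qquad 2\le t\le T,
$$

*where $C_1,C_2>0$ depend only on $b$, $h$ and $\mathfrak M$.*

For example, let $b=h=1$, and prescribe the mean $1/2$ and the variance $\sigma^2=1/12$ on $[0,1]$. Then $p=q=k=1/4$, the level $1/2$ is optimal, and the optimal value is $T\sigma$. The dual polynomial $\sigma/2+(d-1/2)^2/(2\sigma)$ exceeds $|d-1/2|$ by $\sigma/2$ at $d=1/2$. Hence $\Gamma_T\ge4^{T-2}\sigma/2$.

For $T=12$, some optimal policy therefore wastes, in the last period alone, more than 40,000 times the optimal value of the entire problem. It does so on a history whose probability is small, but positive under an admissible distribution. Without the moment information, the regret of an optimal policy is always less than the optimal value.

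## 4. Conclusion

For the nested model with bounded demands and nondegenerate moments in every period, time consistency of all optimal policies reduces to affinity of the cost-to-go on the reachable levels. This can be decided by a short recursion on one-period data. When it fails, the regret is multiplied in each later period by at least the reciprocal of the smallest maximal mass. First-stage optimality alone is then a weak guarantee over a long horizon, and the dynamic programming equations should be imposed explicitly.

## 5. Appendix

### 5.1. Proofs

We begin with two lemmas about a single moment set of order $n$, and drop the time subscript. For a polynomial $Q$ of degree at most $n$, let $L(Q)$ be its common expectation under the members of $\mathfrak M$. The first lemma is classical (Isii 1962; Karlin and Studden 1966).

**Lemma 1.** *For every bounded function $Z$ on $I$ there is a polynomial $Q$ of degree at most $n$ with $Q\ge Z$ on $I$ and $L(Q)=\rho[Z]$. Moreover $k>0$, and $p+q\le1$ if $n\ge1$.*

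*Proof of Lemma 1.* For $\nu\in\mathfrak C_{n+1}$, let $\phi(\nu)$ be the supremum of $\int Z\,dP$ over finitely supported measures with moment vector $\nu$. This function is finite, concave and positively homogeneous. So it has a supergradient $z$ at the interior point $\vec\mu$, and $\phi(\nu)\le z\cdot\nu$ with equality at $\vec\mu$. Applying this to point masses shows that $Q(d)=\sum_jz_jd^j$ is as required.

For some $\varepsilon>0$, the vector $\vec\mu-\varepsilon(1,d,\dots,d^n)$ lies in $\mathfrak C_{n+1}$ for all $d\in I$. Hence $k\ge\varepsilon$. For $n\ge1$, Markov's inequality gives $p\le(\beta-\mu_1)/(\beta-\alpha)$ and $q\le(\mu_1-\alpha)/(\beta-\alpha)$. □

**Lemma 2.** *Let $F$ be convex on $\mathbb R$ and affine with slope $\lambda$ on $[l,r]$, where $r-l\ge\beta-\alpha$, and $\lambda=0$ if $n=0$. Put $G(x):=\rho[F(x-D)]$. Then $G$ is affine with slope $\lambda$ on $[l+\beta,r+\alpha]$. At finite ends, for all small $\varepsilon>0$,*

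$$
\begin{aligned}
G(r+\alpha+\varepsilon)-G(r+\alpha)&=(1-p)\lambda\varepsilon+p\,[F(r+\varepsilon)-F(r)],\\
G(l+\beta-\varepsilon)-G(l+\beta)&=-(1-q)\lambda\varepsilon+q\,[F(l-\varepsilon)-F(l)].
\end{aligned}
$$

*Proof of Lemma 2.* The affine function that agrees with $F$ on $[l,r]$ has the same expectation under all $P\in\mathfrak M$. Subtracting it, we may assume that $F=0$ on $[l,r]$, and hence $F\ge0$. Then $G=0$ on $[l+\beta,r+\alpha]$.

Lemma 1 for $Z=\mathbf 1_{\{\alpha\}}$ gives a polynomial $Q\ge0$ on $I$ with $Q(\alpha)\ge1$ and $L(Q)=p$. Since $Q$ is Lipschitz on $I$, we have $Q(d)\ge[1-(d-\alpha)/\varepsilon]_+$ for small $\varepsilon$. By convexity of $F$,

$$
F(r+\varepsilon)\mathbf 1_{\{\alpha\}}(d)\le F(r+\alpha+\varepsilon-d)\le F(r+\varepsilon)Q(d),\qquad d\in I .
$$

Applying $\rho$ gives the first identity. The second is symmetric. □

*Proof of Theorem 1.* The intervals $x-I_t$, $x\in X_t$, have the same positive length and move continuously. So (ii) is equivalent to the following: for every $t<T$ and $x\in X_t$, the function $d\mapsto F_t(x-d)$ is a polynomial of degree at most $n_t$ on $I_t$. Condition (iii) can be restated in the same way.

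Assume (ii) and consider an optimal policy. Suppose that $y_t\in Y_t$ and $R_t=0$ at some history, as is true for $t=1$. By (4), $g_t=0$, so $x_t\in X_t$. If $t<T$, then $F_t(x_t-D_t)$ has the same expectation under all members of $\mathfrak M_t$. Thus (4) gives

$$
0=\rho_t[R_{t+1}]\ge\kappa_t(d)\,R_{t+1}(d_{[t-1]},d),\qquad d\in I_t .
$$

Since $\kappa_t(d)>0$, the regret vanishes at every successor history, and there $y_{t+1}\in Y_{t+1}$. Induction proves (i).

Now suppose that (ii) fails for some $t$ and $x\in X_t$. Let $Q$ be given by Lemma 1 for $Z=F_t(x-\cdot)$. There is $\bar d\in I_t$ with

$$
\bar\delta:=Q(\bar d)-F_t(x-\bar d)>0.\tag{5}
$$

Take a time consistent policy and a history at which $x_t=x$. After that history followed by $\bar d$, use (O1) to insert a continuation with regret $\delta\in(0,\bar\delta]$. Then $F_t(x-\cdot)+R_{t+1}\le Q$, so $R_t=0$ by (4). By (O2) the new policy is optimal. It is not time consistent, and different values of $\delta$ give different policies.

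Clearly (iii) implies (ii). For the converse, let $\mathfrak M_T$ be a moment set. We show by backward induction that $F_t$ is affine on $Y_{t+1}$; if $n_t=0$, constancy is already part of (ii).

Since $V_{t+1}$ is convex, $F_t$ has a kink at $0$. So (ii) implies that $0$ is not interior to $Y_{t+1}$. On that interval $\psi_t$ is affine and $V_{t+1}$ is a polynomial.

If $\min Y_{t+1}<\bar s_{t+1}$, this polynomial is affine on a nondegenerate subinterval, and hence is affine. Otherwise $X_{t+1}=Y_{t+1}$, and $V_{t+1}(y)=G_{t+1}(y)-c_{t+1}y$ on this interval. There are three cases.

- If $t+1<T$, then $F_{t+1}$ is affine on $X_{t+1}-I_{t+1}$ by induction. So $G_{t+1}$ is affine on $X_{t+1}$.
- If $t+1=T$ and $n_T=0$, then $G_T(x)=c_Tx+\max\{h_T(x-\alpha_T),b_T(\beta_T-x)\}$, whose polynomial pieces are affine.
- If $t+1=T$ and $n_T\ge1$, then $G_T$ is an affine function plus $(b_T+h_T)W$, and Theorem 2 applies. □

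Theorem 2 is proved in Section 5.2. Of the preceding results, its proof uses only Lemma 1.

*Proof of Theorem 3.* Let $\mathcal B_t$ be the set of initial levels for which the problem on periods $t,\dots,T$ has only time consistent optimal policies. Thus $\mathcal B_T=\mathbb R$. For $t<T$, let $\mathcal A_t$ be the set of $x$ such that $x-I_t\subset\mathcal B_{t+1}$ and $F_t$ is affine on $x-I_t$ (constant if $n_t=0$). The restated form of (iii) gives

$$
\mathcal B_t=\{y:S_t(y)\subset\mathcal A_t\}.\tag{6}
$$

We claim that the list for period $t$ has two properties. It consists of pieces of $V_t$ that lie in $\mathcal B_t$ and have disjoint interiors. Also, every nondegenerate subinterval of $\mathcal B_t$ on which $V_t$ is affine lies in a single piece. This is true for $t=T$. Assume it for $t+1$.

A sum of convex functions is affine on an interval iff each term is. So Step 1 produces a list with the same properties for the function $F_t$ and the set $\mathcal B_{t+1}$.

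Next, $x-I_t\subset[l,r]$ iff $x\in[l+\beta_t,r+\alpha_t]$. So the intervals produced by Step 2 have union $\mathcal A_t$. They are separated by gaps of length at least $\beta_t-\alpha_t$. By Lemma 2 they are pieces of $G_t$ with the stated slopes. The infinitesimals are also correct, because the identities in Lemma 2 are exact and $p_t,q_t>0$.

Since $S_t(y)$ is an interval, (6) shows that $y\in\mathcal B_t$ iff $S_t(y)$ lies in one of these pieces $[l,r]$. For such a piece, $\lambda^+>0$ iff $r\ge\bar s_t$, and $\lambda^-<0$ iff $l\le\underline s_t$. Therefore

$$
\{y:S_t(y)\subset[l,r]\}=\begin{cases}\emptyset,&\lambda^+\le0,\\ [l,r],&\lambda^+>0,\ \lambda^-\ge0,\\ (-\infty,r],&\lambda^+>0,\ \lambda^-<0.\end{cases}
$$

It remains to check the slopes of $V_t(y)+c_ty=G_t(\max\{y,\underline s_t\})$. In the second case this function agrees with $G_t$ near $[l,r]$. In the third case, $r=\bar s_t$ if $\lambda\le0$ or $l=r$, and $l=\underline s_t=\bar s_t$ otherwise. These give the slopes in Step 3.

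The resulting pieces have union $\mathcal B_t$. They are disjoint, except possibly for two that meet at a kink of $V_t$. This proves the claim and the criterion.

The initial list has at most $n_T+2$ members. This follows from Theorem 2, or from the formula for $G_T$ when $n_T=0$. Each round adds at most two members and takes a bounded number of operations per member. □

*Proof of Corollary 1.* Let $M_t:=[\underline s_t,\bar s_t]$. For $t<T$ we have $F_t'\ge h_t-c_{t+1}$ on $[0,\infty)$. Hence $G_t$ is strictly increasing on $[\beta_t,\infty)$, and $M_t\subset I_t$. By induction, $\min X_t=\underline s_t$ and $\min Y_{t+1}\le0<\underline s_{t+1}$.

It follows that $V_{t+1}$ is a polynomial on $Y_{t+1}$ iff $Y_{t+1}\subset(-\infty,\bar s_{t+1}]$, and in that case $X_{t+1}=M_{t+1}$. Also $X_1=M_1$, and (ii) requires that $0$ not be interior to $Y_{t+1}$. So (ii) holds iff each $t<T$ satisfies

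$$
M_t=\{\alpha_t\}\qquad\text{or}\qquad\big(M_t=\{\beta_t\}\text{ and }\beta_t-\alpha_t\le\bar s_{t+1}\big).\tag{7}
$$

The slope of $F_t$ is $-b_t-c_{t+1}$ on $(-\infty,0]$ and $h_t-c_{t+1}$ on $[0,\bar s_{t+1}]$. By Lemma 2, $G_t$ is affine just to the right of $\alpha_t$, with slope $(b_t+h_t)(p_t-\eta_t)$. If $\beta_t-\alpha_t\le\bar s_{t+1}$, it is also affine just to the left of $\beta_t$, with slope $(b_t+h_t)(1-q_t-\eta_t)$.

Thus (7) is the stated condition with $\bar s_{t+1}$ in place of $s_{t+1}^*$. These two numbers agree for $t+1=T$, and whenever (7) holds in period $t+1$. Backward induction completes the proof. □

*Proof of Theorem 4.* The assertions about $k_t$ follow from Lemma 1. The last assertion follows from the construction after (5).

Suppose that an optimal policy has regret $\delta$ at a history $d_{[t-1]}$, and fix $d\in I_t$. Replace its continuation by an optimal base-stock policy, modified after $D_t=d$ so as to have regret $\delta/\kappa_t(d)$ there. By (4) and subadditivity of $\rho_t$, the new regret at $d_{[t-1]}$ is at most $\delta$. By (O2) the new policy is optimal. Taking suprema gives $\Gamma_{t+1}\ge\Gamma_t/k_t$.

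For the upper bound, let $\Omega_t$ be the difference between the maximum and the minimum of $F_t$ on $x_t-I_t$. From (4),

$$
\kappa_t(d)\,R_{t+1}(d_{[t-1]},d)\le\rho_t[R_{t+1}]\le R_t+\Omega_t,\tag{8}
$$

and $\Omega_t\le K_t$ by (3). In particular, all regrets of optimal policies are finite. □

*Proof of Theorem 5.* Let $H(x):=\rho[\psi(x-D)]$. Let $H^*$ be its minimum and $[\underline s,\bar s]\subset I$ its set of minimizers. We first use the myopic argument of Veinott (1965). Since $D\ge0$, backward induction gives $G_t\ge H+(T-t)H^*$, with equality on $(-\infty,\bar s]$. It also gives $V_t\ge(T-t+1)H^*$, with equality on the same half-line. Therefore $X_t=[\underline s,\bar s]$ for all $t$, the function $F_t-\psi$ is constant on $Y_{t+1}$, and the optimal value is $TH^*$.

(a) Here $H^*=bh(\beta-\alpha)/(b+h)$. Since $\rho$ is the supremum over $I$ and costs are nonnegative, an optimal policy has $J_t\le J_1=TH^*$. Hence $R_t\le(t-1)H^*$.

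For equality, order up to $\bar s$ at every history, except that after $d_1=\dots=d_{t-1}=\bar s$ a continuation with regret $(t-1)H^*$ is used. Along that history no cost is incurred before period $t$, and $J_t=TH^*$. It follows that $J_1=TH^*$.

(b) Condition (ii) holds iff $[\underline s,\bar s]$ is $\{\alpha\}$ or $\{\beta\}$. By Lemma 2, $H$ is affine just to the right of $\alpha$, with slope $(b+h)(p-\eta)$. It is also affine just to the left of $\beta$, with slope $(b+h)(1-q-\eta)$. So (ii) holds iff $\eta<p$ or $\eta>1-q$.

(c) Now $H$ has a minimizer $x\in(\alpha,\beta)$. Apply (5) with this $x$ and $t=1$. Since $F_1(x-\cdot)$ equals $\psi(x-\cdot)$ plus a constant, $\bar\delta$ can be chosen independently of $T$. Theorem 4 gives $\Gamma_t\ge\bar\delta k^{-(t-2)}$.

For the upper bound we must improve on $K_t$, which grows with $T$. Write $m:=T-t+1$. For $x<x'$, convexity gives

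$$
F_t'(x-\beta)\le\frac{G_t(x')-G_t(x)}{x'-x}\le\rho[F_t'(x'-D)].
$$

Also $V_t'=[G_t']_+$, and $V_t'=0$ on $(-\infty,0)$. We deduce by backward induction that

$$
h\min\{m,\lfloor y/\beta\rfloor\}\le V_t'(y)\le h\min\{m,(y+\beta)/\mu_1\},\qquad y\ge0.\tag{9}
$$

The lower bound uses $G_t'(y)\ge h+V_{t+1}'(y-\beta)$ for $y\ge\beta$. The upper bound uses (3) and the identity $h+h\,\mathbb E_P[y-D+\beta]/\mu_1=h(y+\beta)/\mu_1$.

Fix an optimal policy and a history up to period $t<T$. Put

$$
z:=\min\{m,[x_t]_+/\beta\},\qquad \Lambda(x):=h\int_0^{[x]_+}\min\{m,\lfloor\xi/\beta\rfloor\}\,d\xi .
$$

By (9), $-b\le F_t'\le h+(h\beta/\mu_1)(1+z)$ on $x_t-I$. On the other hand, for $\tau\le t$,

$$
g_\tau\ge V_\tau(x_\tau)-V_\tau(y_\tau)\ge\Lambda(x_\tau)-\Lambda(y_\tau).
$$

We have $y_{\tau+1}\le x_\tau$, $\Lambda(y_1)=0$ and $g_\tau\le\Gamma_\tau\le\Gamma_t$. Summing over $\tau$ gives

$$
t\,\Gamma_t\ge\Lambda(x_t)\ge\tfrac12h\beta\,[z-1]_+^2 .
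$$

Hence $\Omega_t\le C(1+\sqrt{t\Gamma_t})$, where $C$ depends only on $b,h,\mathfrak M$. By (8),

$$
k\,\Gamma_{t+1}\le\Gamma_t+C\big(1+\sqrt{t\Gamma_t}\big).
$$

The numbers $a_t:=1+k^t\Gamma_t$ therefore satisfy $a_1=1$ and $a_{t+1}\le a_t(1+2C\sqrt t\,k^{t/2})$. Since $k\le1/2$, the infinite product of these factors converges. So $a_t$ is bounded uniformly in $t$ and $T$. □

### 5.2. The problem of moments

By Lemma 1, $\kappa(d)$ is the minimum of $L(Q)/Q(d)$ over polynomials of degree at most $n$ that are nonnegative on $I$ and positive at $d$. For $n=0$ we have $\kappa\equiv1$. For $n=1$ the nonnegative polynomials are generated by $z-\alpha$ and $\beta-z$, which gives

$$
p=1-q=\frac{\beta-\mu_1}{\beta-\alpha},\qquad k=\min\{p,q\}.
$$

For $n=2$ they are generated by squares of affine functions and by $(z-\alpha)(\beta-z)$. With variance $\sigma^2$, this gives

$$
p=\frac{\sigma^2}{\sigma^2+(\mu_1-\alpha)^2},\quad q=\frac{\sigma^2}{\sigma^2+(\beta-\mu_1)^2},\quad k=\min\Big\{p,\,q,\,\frac{4[(\mu_1-\alpha)(\beta-\mu_1)-\sigma^2]}{(\beta-\alpha)^2}\Big\}.
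$$

Define the *index* of a finitely supported measure by counting atoms in $(\alpha,\beta)$ twice and atoms at the endpoints once. Members of $\mathfrak M$ of index $n+1$ are the classical principal representations, and those of index at most $n+2$ are the canonical ones. The zero counting and the one-parameter families used below belong to that theory (Akhiezer 1965; Karlin and Studden 1966; Schmüdgen 2017, Chapter 10). We derive what is needed.

*Proof of Theorem 2.* The function $W$ has slope $-1$ on $(-\infty,\alpha]$ and slope $0$ on $[\beta,\infty)$. So we work in $(\alpha,\beta)$.

**Step 1: worst-case distributions.** Fix $x\in(\alpha,\beta)$. A maximizer $P_x$ exists by weak compactness. Let $Q_x$ be given by Lemma 1 for $Z(d)=[d-x]_+$. Then $P_x$ is concentrated on the set where $Q_x=Z$. This set is finite and does not contain the kink $x$. At its points in $(\alpha,\beta)$ we also have $Q_x'=Z'$.

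Since $p,q>0$, we have $W(x)>\max\{0,\mu_1-x\}$. So $P_x$ has atoms on both sides of $x$. Let $i^-$ and $i^+$ be their contributions to the index.

If $Q_x$ is affine, it touches $Z$ only at the endpoints, and the index is $2$. Otherwise, apply Rolle's theorem to $Q_x$ on the left of $x$ and to $Q_x(d)-(d-x)$ on the right. It shows that $Q_x''$ has at least $(i^--2)+(i^+-2)$ zeros. In both cases the index is at most $n+2$.

The index is also at least $n+1$. If it were not, some nonzero polynomial $Q\ge0$ on $I$ of degree at most $n$ would vanish at all atoms. Then $L(Q)=0$, contradicting $k>0$.

Let $E\subset\{\alpha,\beta\}$ denote the set of endpoint atoms of a measure. Two members of $\mathfrak M$ of index $n+1$ with the same $E$ have at most $n+1$ atoms together. They have the same moments up to order $n$, so they coincide. Parity leaves two choices of $E$. Hence there are at most two principal representations.

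**Step 2: affine intervals.** Suppose that $W$ is affine on an open interval $U\subset(\alpha,\beta)$, and take $x\ne x'$ in $U$. The convex function $\xi\mapsto\mathbb E_{P_x}[D-\xi]_+$ lies below $W$ and touches it at $x$. So it equals $W$ on $U$. Thus $P_x$ has no atom in $U$ and is also a maximizer at $x'$.

The polynomial $(Q_x-Q_{x'})/(x'-x)$ equals $0$ at the left atoms and $1$ at the right atoms. Its derivative vanishes at the interior atoms. By Rolle's theorem this nonzero derivative has at least $(i^--1)+(i^+-1)$ zeros. So the index is at most $n+1$, and $P_x$ is principal.

The slope of $W$ on $U$ is $-P_x(D>x)$. It is determined by a gap between consecutive atoms of a principal representation. Such a representation has $(n-1+|E|)/2$ gaps, so the two together have at most $n$. Adding the slopes $-1$ and $0$ proves the bound $n+2$.

**Step 3: an analytic family.** Suppose now that $W$ equals a polynomial $w$ of degree at least two on an open interval $U\subset(\alpha,\beta)$. For $x\in U$, the function $\xi\mapsto\mathbb E_{P_x}[D-\xi]_+$ is affine near $x$ and supports $W$ there. Hence

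$$
P_x(D>x)=-w'(x),\qquad \mathbb E_{P_x}[D\mathbf 1_{\{D>x\}}]=\chi(x):=w(x)-xw'(x).\tag{10}
$$

Since $w'$ is strictly increasing on $U$, infinitely many of the $P_x$ are distinct. We retain an infinite family of distinct ones with index $n+2$ and a common set $E$. Each has $m\ge1$ interior atoms, where $2m+|E|=n+2$.

Put $\omega(z):=\prod_{e\in E}(z-e)$. The Stieltjes transform $\mathbb E_{P_x}[(z-D)^{-1}]$ of a retained measure has the form $N/(\omega A)$. Here $N$ is a polynomial, and $A$ is the monic polynomial of degree $m$ whose roots are the interior atoms.

Two such transforms differ by $O(z^{-n-2})$ at infinity, and $\omega A_iA_j$ has degree $n+2$. So $\gamma_{ij}:=N_jA_i-N_iA_j$ is a nonzero constant for any two distinct retained measures. For any three,

$$
\gamma_{12}(A_3,N_3)+\gamma_{23}(A_1,N_1)+\gamma_{31}(A_2,N_2)=0 .
$$

Fix two of them and write $\gamma:=\gamma_{12}$. Then every retained transform equals, for some $\theta\in[0,\pi)$,

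$$
f_\theta:=\frac{N_\theta}{\omega A_\theta},\qquad (A_\theta,N_\theta):=(A_1,N_1)\cos\theta+(A_2,N_2)\sin\theta .
$$

We consider $f_\theta$ for all real $\theta$. Direct computation gives

$$
f_\theta-f_0=\frac{\gamma\sin\theta}{\omega A_1A_\theta},\qquad \frac{\partial f_\theta}{\partial\theta}=\frac{\gamma}{\omega A_\theta^2}.\tag{11}
$$

Since $\gamma\ne0$, the polynomials $N_\theta$ and $A_\theta$ have no common root, and neither do $A_1$ and $A_2$.

The difference $\gamma/(\omega A_1A_2)$ of the two fixed transforms has negative residues at the roots of $A_1$ and positive residues at the roots of $A_2$. Its residues at consecutive poles alternate in sign. So the roots of $A_1$ and $A_2$ interlace, and all residues of $A_2/A_1$ have the same sign. Thus $A_2/A_1$ is an $m$-fold covering of the circle $\mathbb R\cup\{\infty\}$ with no critical point, including at infinity.

Count $\infty$ as a root of $A_\theta$ when its degree drops. It follows that the roots are $m$ distinct points $z_1(\theta),\dots,z_m(\theta)$ of this circle. They are analytic and periodic in $\theta$, they keep their cyclic order, and each traverses the whole circle.

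Label the poles of $f_\theta$ by $1,\dots,m$ and by the elements of $E$. For infinitely many retained measures, the atoms to the right of $x$ carry the same set $\Sigma$ of labels. Both $\Sigma$ and its complement are nonempty. Define

$$
u(\theta):=\sum_{\Sigma}\operatorname{Res}f_\theta,\qquad v(\theta):=\sum_\Sigma\operatorname{Res}(zf_\theta).
$$

These functions are analytic while the labeled poles are finite and distinct. By (11), the corresponding sums over all labels are then $1$ and $\mu_1$. There are two kinds of exceptional values $\theta_0$.

- Suppose $z_i(\theta_0)=\infty$. Near $\theta_0$, the two residues at $z_i$ equal $1$ and $\mu_1$ minus contour integrals over a fixed large circle. So they extend analytically.
- Suppose $z_i(\theta_0)=e\in E$. The residue of $f_\theta$ at $e$ is $N_\theta(e)/(\omega'(e)A_\theta(e))$. It has a simple pole at $\theta_0$, because $A_\theta(e)$ is a nonzero sinusoid and $N_{\theta_0}(e)\ne0$. The residue of $zf_\theta$ at $e$ is $e$ times this. For either function, the sum of the residues at $e$ and $z_i$ is a contour integral and is analytic.

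Hence $u$ and $v$ are meromorphic along the real line.

Let $\Phi(u,v):=\prod_j(v-\chi(\xi_j))$, where the $\xi_j$ are the complex roots of $w'(\xi)=-u$. By symmetry in the roots, $\Phi$ is a polynomial. By (10), $\Phi(u(\theta),v(\theta))$ has infinitely many zeros in $[0,\pi]$, so it vanishes identically. Thus for every $\theta$ other than the poles there is $\xi\in\mathbb C$ with

$$
u(\theta)=-w'(\xi),\qquad v(\theta)=\chi(\xi).
$$

Since $\deg\chi>\deg w'\ge1$, we obtain:

$$
v\text{ is bounded wherever }u\text{ is bounded,}\qquad\text{and}\qquad |v/u|\to\infty\text{ when }|u|\to\infty.\tag{12}
$$

**Step 4: the case $E\ne\emptyset$.** There are $e\in E$ and $i\in\{1,\dots,m\}$ such that exactly one of these two labels lies in $\Sigma$. Choose $\theta_0$ with $z_i(\theta_0)=e$. By Step 3,

$$
u=\frac{\nu_\alpha+\nu_\beta}{\theta-\theta_0}+O(1),\qquad v=\frac{\alpha\nu_\alpha+\beta\nu_\beta}{\theta-\theta_0}+O(1),
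$$

where $\nu_\alpha$ and $\nu_\beta$ are the contributions of collisions at the two endpoints, and $\nu_e\ne0$. If $\nu_\alpha+\nu_\beta\ne0$, then $|u|\to\infty$ while $v/u$ stays bounded. If $\nu_\alpha+\nu_\beta=0$, then $u$ is bounded and $v$ is not. Both contradict (12).

**Step 5: the case $E=\emptyset$.** Now $m\ge2$, the functions $u$ and $v$ are analytic and periodic, and $u$ is not constant. For a dense set of $\theta$, the roots $\xi_j$ are simple and hence locally analytic in $\theta$. Near such a point one factor of $\Phi$ vanishes identically, and differentiation gives $v'=\xi_ju'$. The roots are bounded because $u$ is. By continuity, for some constant $K$,

$$
|v'(\theta)|\le K|u'(\theta)|\qquad\text{for all }\theta.\tag{13}
$$

At a maximum point $\theta_0$ of $u$ we therefore have $u'=v'=0$. Passing to the complement of $\Sigma$ changes only the signs of $u'$ and $v'$. So we may assume that the roots labeled by $\Sigma$ are finite at $\theta_0$. Let $A:=A_{\theta_0}$, whose degree $m'$ is $m-1$ or $m$.

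First suppose that some finite root of $A$ is not labeled by $\Sigma$. Let $\Pi$ be the polynomial of degree at most $2m'-1$ that equals $1$ at the roots in $\Sigma$, equals $0$ at the other finite roots, and has zero derivative at all of them. By (11), $u'(\theta_0)/\gamma$ and $v'(\theta_0)/\gamma$ are the sums of all finite residues of $\Pi/A^2$ and $z\Pi/A^2$. Both vanish, so expansion at infinity gives $\deg\Pi\le2m'-3$.

The labels in $\Sigma$ are consecutive in the cyclic order. Hence $\Pi$ takes different values at the ends of at most two of the $m'-1$ gaps between the roots. By Rolle's theorem, $\Pi'$ has at least $m'+(m'-3)$ zeros, while its degree is at most $2m'-4$. So $\Pi$ is constant, which is a contradiction.

It remains to consider the case where $\Sigma$ labels all finite roots of $A$. Its complement is then a single root $\zeta=\zeta(\theta)$, which tends to infinity as $\theta\to\theta_0$. For nearby $\theta\ne\theta_0$, write $A_\theta(z)=(z-\zeta)B(z)$. Computing the residues at $\zeta$ from (11) gives

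$$
u'=\frac{2\gamma B'(\zeta)}{B(\zeta)^3},\qquad \frac{v'}{u'}=\zeta-\frac{B(\zeta)}{2B'(\zeta)}\sim\Big(1-\frac1{2(m-1)}\Big)\zeta,
$$

because the $m-1$ roots of $B$ stay bounded. This ratio is unbounded, contrary to (13). Hence no such polynomial $w$ exists. □

## Endnotes

1. By the Richter–Rogosinski theorem, finitely many integrals with respect to a probability measure can be matched by a finitely supported probability measure. So, for a moment set, the supremum does not change when restricted to finitely supported measures. We use this form to define $\rho_t$ on arbitrary functions that are bounded below, with the value $+\infty$ allowed. The functional $\rho_T$ is applied only to continuous functions. No measurability condition on policies is then needed, and all policies constructed from base-stock policies in the proofs are Borel.
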